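# LIMITS OF MIXTURE REPRESENTATIONS FOR MULTIVARIATE STOCHASTIC ORDERINGS

Claude

*Autonomous unpublished manuscript*

Hoff (2003) estimates finitely many distributions on the line under a partial stochastic ordering by writing them as a mixture of ordered point masses. We determine how far this approach extends to $\mathbb R^d$ when each point mass may be replaced by a measure with $k$ atoms. Fix a finite ordering whose cover graph is connected and has $\beta$ independent cycles. The worst-case total variation error of such mixtures is known to vanish if $d=1$ or $\beta=0$. We show that it has order $1/k$ if $d\ge2$ and $\beta=1$, lies between constant multiples of $1/\log k$ and $\log\log k/\log k$ if $d=2$ and $\beta\ge2$, and stays bounded away from zero if $d\ge3$ and $\beta\ge2$. Moreover, if $d\ge2$ and $\beta\ge2$, every metrizable compact convex set occurs as a face of the model.

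*AMS subject classifications.* Primary 60E15, 62G05; secondary 06A07, 52A07.

*Key words and phrases.* Extreme points, stochastic ordering, mixture models, realizable monotonicity, expander graphs.

## 1. Introduction

Suppose a response is observed under several treatments, and its distribution is believed to increase with respect to a partial ordering of the treatments. The collections of distributions that satisfy this constraint form a convex set. For a real response, Hoff (2003, Propositions 7 and 8) identifies the extreme points as the ordered collections of point masses and represents every ordered collection as a mixture of them. Maximum likelihood and Bayesian estimation then reduce to estimation of an unconstrained mixing measure. His treatment of moment and quantile constraints is similar, with components that have a bounded number of atoms. Related representations are given by Jauch, Barrientos, Peña and Matteson (2021) for the likelihood ratio order, and by Yang and Yang (2026) for pairs of measures under integral stochastic orders.

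Point masses may not suffice for a vector response. They do suffice for two treatments [Strassen (1965)] and for linearly ordered treatments [Kamae, Krengel and O'Brien (1977)]. Fill and Machida (2001) show, for a class of finite sample spaces that includes $\{0,1\}^2$, that they suffice exactly when the cover graph of the ordering has no cycle. They report that Ross found their basic counterexample independently. Machida (2024) studies the same question on other sample spaces.

These results concern components with one atom. The measures in the basic counterexample have just two atoms, so one might hope to recover the mixture method by allowing a few more, as is done for moment constraints. In this article we show that no fixed number is enough once $d\ge2$ and the cover graph has a cycle. We also find the worst-case error of mixtures whose components have $k$ atoms. For a connected cover graph with $\beta$ independent cycles, its order in $k$ is as follows.

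| | $\beta=0$ | $\beta=1$ | $\beta\ge2$ |
|---|---|---|---|
| $d=1$ | $0$ | $0$ | $0$ |
| $d=2$ | $0$ | $1/k$ | $1/\log k$, up to a factor $\log\log k$ |
| $d\ge3$ | $0$ | $1/k$ | $1$ |

The zeros are known, and to our knowledge the other entries are new. A $2\times2$ factorial design with the product ordering has $\beta=1$, and for $d\ge 2$ its error is exactly $1/k$. A $2\times3$ design has $\beta=2$. For that design, accuracy $\varepsilon$ requires a number of atoms exponential in $1/\varepsilon$ when the response is bivariate. When the response is trivariate, no number of atoms guarantees a small error.

Section 2 states the main results and treats a single cycle. Section 3 constructs the examples for two or more cycles, and Section 4 gives the upper bound in the plane. Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. Mixtures of finitely supported collections

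We use the following notation.

- $E$ is a partially ordered set with $K$ elements. Its *cover graph* has an edge $uv$ whenever $u<v$ and no element lies strictly between them. We assume this graph is connected, since otherwise the problem splits over its components. Its *cycle rank* $\beta$ is the number of edges minus $K-1$.
- $\mathbb R^d$ is ordered coordinatewise, and $x<y$ means $x\le y$ and $x\ne y$. We write $\mu\preceq\nu$ if $\mu(U)\le\nu(U)$ for every Borel upper set $U$. By Strassen's theorem, this holds for probability measures if and only if they have a coupling $(X,Y)$ with $X\le Y$.
- $C$ is the set of collections $P=(P_v)_{v\in E}$ of probability measures on $\mathbb R^d$ such that $P_u\preceq P_v$ whenever $u\le v$.
- $C_k$ is the set of $S\in C$ such that each $S_v$ is supported on at most $k$ points.
- $M_k$ is the set of barycenters $\mathbb ES=(\mathbb ES_v)_{v\in E}$ of random elements $S$ of $C_k$.

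With $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, define
$$
D(P,P')=\sum_{v\in E}\|P_v-P'_v\|,\qquad
\varepsilon_k=\sup_{P\in C}\ \inf_{P'\in M_k}D(P,P').
$$
Hoff's representation says that $M_1=C$ when $d=1$.

**THEOREM 1.** *There are positive constants $c,c'$, depending only on $E$, such that:*

(i) *if $d=1$ or $\beta=0$, then $\varepsilon_k=0$ for all $k$;*

(ii) *if $d\ge2$ and $\beta=1$, then $1/k\le\varepsilon_k\le K/k$ for all $k$;*

(iii) *if $d=2$ and $\beta\ge2$, then for $k\ge3$,*
$$
\frac{c}{\log k}\le\varepsilon_k\le c'\,\frac{\log\log k}{\log k};
$$

(iv) *if $d\ge3$ and $\beta\ge2$, then $\varepsilon_k\ge c$ for all $k$.*

Part (i) is the known case. The lower bounds do not depend on continuous distributions or on the strength of the total variation metric.

**COROLLARY 1.** *Theorem 1 remains true if the supremum is restricted to finitely supported collections $P$, if total variation is replaced by the Prokhorov distance, or both.*

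Any maximum likelihood estimate, posterior draw or posterior mean based on components from $C_k$ lies in $M_k$. The lower bounds therefore apply to all of these at every sample size.

One could instead mix over all extreme points of $C$. The next result shows how complicated they can be. A *face* of $C$ is a convex subset that contains the endpoints of any segment of $C$ whose interior it meets. Extreme points of a face are extreme in $C$.

**THEOREM 2.** *Let $d\ge2$.*

(i) *If $\beta\ge1$, the set of invariant probability measures of any Borel map of $[0,1]$ into itself is affinely isomorphic to a face of $C$. In particular, $C$ has an extreme point with a nonatomic component.*

(ii) *If $\beta\ge2$, every nonempty metrizable compact convex subset of a Hausdorff locally convex space is affinely homeomorphic to a face of $C$, taken with the weak topology.*

Part (ii) is in the spirit of the universality theorem of De Loera and Onn (2006) for three-way transportation polytopes.

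### 2.1. Reductions

Call $E'\subset E$ *order-convex* if it contains every element lying between two of its elements. Its cover graph is then an induced subgraph of that of $E$.

An ordered collection indexed by $E'$ and supported in a box $[z_-,z_+]$ extends to $E$. Assign $\delta_{z_-}$ to each remaining element that lies below an element of $E'$, and $\delta_{z_+}$ to the others. Similarly, a collection extends to a higher dimension by appending zero coordinates.

Restriction to $E'$ and projection onto the original coordinates both preserve membership in $M_k$, and neither increases $D$. The extensions also take faces supported in the box to faces. It therefore suffices to construct our examples on an order-convex subset and in the smallest relevant dimension.

### 2.2. One cycle

Following monotone couplings once around a cycle need not bring a point back to where it started. One can go around $k$ times and then force the path to close, as in Rokhlin's lemma [see Halmos (1956)]. This gives the right order of error.

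**PROPOSITION 1.** *If $d\ge2$ and $\beta=1$, then $1/k\le\varepsilon_k\le K/k$. If the cycle contains a maximal or minimal element of $E$, then $\varepsilon_k=1/k$.*

## 3. Lower bounds for two or more cycles

If $P_u\preceq P_v$ and the two measures have the same marginal in some coordinate, then every monotone coupling preserves that coordinate. We use this fact to carry a label along the edges of the cover graph. Each independent cycle then lets us impose one system of equations on the distribution of the label.

### 3.1. Coloring the cover graph

We first decide which coordinates are preserved along each edge.

**PROPOSITION 2.** *Suppose $\beta\ge1$ and let $b=\min(\beta,2)$. There are a connected order-convex set $E'\subset E$, nondecreasing functions $h_1,h_2:E'\to\{1,\dots,K\}$ and distinct elements $v^1,\dots,v^b$ of $E'$ with the following properties.*

(i) *On each edge of $E'$, exactly one of $h_1,h_2$ is constant. We say that the edge has color $i$ if $h_i$ is constant on it.*

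(ii) *Join $(u,i)$ to $(v,i)$ for each edge $uv$ of color $i$, and join $(v,1)$ to $(v,2)$ for each $v\notin\{v^1,\dots,v^b\}$. The resulting graph on $E'\times\{1,2\}$ is connected.*

### 3.2. Collections built from two relations

For the rest of this section, assume $\beta\ge2$ and replace $E$ by $E'$. The construction requires:

- a finite set $\Omega$ of *labels* and relations $R_1,R_2\subset\Omega^2$;
- probability measures $\gamma_j$ on $R_j$, all four of whose marginals equal one measure $\mu$;
- maps $\theta_i:\Omega\to\mathbb Z^{d_i}$, where $d_1+d_2=d$;
- an injection $\iota:\Omega\to[0,1)$, used to break ties.

Let $G$ be the undirected graph on $\Omega$ whose edges are the pairs of distinct labels in $R_1\cup R_2$. Let $\theta_i^h(\omega)$ be the coordinatewise maximum of $\theta_i$ over the ball of radius $2h$ about $\omega$ in $G$. For $1\le h\le K$, put
$$
\xi_i(\omega,h)=\theta_i^h(\omega)+\frac{h+\iota(\omega)}{K+1}(1,\dots,1).
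$$
The integer part of this vector is $\theta_i^h(\omega)$, and its fractional part determines $\omega$.

At $v=v^j$ set $(B_v,\gamma_v)=(R_j,\gamma_j)$. At every other $v$, let $B_v$ be the diagonal of $\Omega^2$ and let $\gamma_v$ be the diagonal coupling of $\mu$. Define $P_v$ as the image of $\gamma_v$ under the injection
$$
\varphi_v(\omega_1,\omega_2)=\bigl(\xi_1(\omega_1,h_1(v)),\ \xi_2(\omega_2,h_2(v))\bigr),\qquad(\omega_1,\omega_2)\in B_v. \tag{3.1}
$$

For fixed $i\in\{1,2\}$ and $1\le h\le K$, write $\omega\to\omega'$ if
$$
\xi_i(\omega,h)\le\xi_i(\omega',h)\quad\text{and}\quad\theta_{3-i}(\omega)\le\theta_{3-i}^{K+1}(\omega'). \tag{3.2}
$$
A *path* is a sequence $\omega_0\to\omega_1\to\cdots\to\omega_l$ of distinct labels, with the same $(i,h)$ at every step. Given a bounded set $\mathcal F$ of real functions on $\Omega$, let
$$
\rho(\omega,\omega')=\sup_{f\in\mathcal F}|f(\omega)-f(\omega')|.
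$$
The *length* of a path is the sum of $\rho$ over its steps. When all paths are short, the components of any good approximation to $P$ must nearly satisfy the marginal equations.

**PROPOSITION 3.** *The collection $P$ defined by (3.1) lies in $C$. Suppose that $\rho\le H$ and that every path has length at most $H$. Let $P'\in M_k$ and $\varepsilon=D(P,P')$. Then there are random probability measures $\sigma_j$ on $R_j$, each with at most $k$ atoms, such that*
$$
\|\mathbb E\sigma_j-\gamma_j\|\le\varepsilon,\qquad \mathbb E\Delta\le3K^2H\varepsilon.
$$
*Here $\Delta$ is the supremum of $|\nu(f)-\nu'(f)|$ over $f\in\mathcal F$ and over $\nu,\nu'$ among the four marginals of $\sigma_1,\sigma_2$.*

In both examples below we set $M=8(K+1)$, so that all the balls involved have radius at most $M/4$.

*Three dimensions.* We use the monotone expanders of Bourgain and Yehudayoff (2013), in the two-sided form given by Dujmović, Sidiropoulos and Wood (2016, Corollary 7). There are absolute constants $q$ and $\eta\in(0,1]$ and, for arbitrarily large $n$, bipartite graphs with parts $\{-1,\dots,-n\}$ and $\{1,\dots,n\}$ such that:

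- every subset $A$ of either part with $|A|\le n/2$ has at least $(1+\eta)|A|$ neighbors;
- the edges split into $q$ matchings, and any two edges $\{-a,b\}$, $\{-a',b'\}$ of one matching satisfy $a<a'$ if and only if $b<b'$.

Take such a graph with $n\ge2k$. For an edge $e=\{-a,b\}$ in matching $l\in\{1,\dots,q\}$, let $I(e)=[-a,b]$ and $z(e)=(l+1)n-a$.

Subdivide $e$ into $4M$ edges $(e,1),\dots,(e,4M)$, numbered from $-a$ to $b$. These new edges are the labels. The subdivided graph is bipartite. For $j=1,2$, let $\tau_j$ cyclically permute the labels at each vertex of its $j$th part, and let $R_j$ be the graph of $\tau_j$. Take $\mu$ and $\gamma_j$ uniform and $\iota$ arbitrary, and set
$$
\theta_1(e,s)=\begin{cases}(-a,a),&s\le2M,\\ (b,-b),&s>2M,\end{cases}
\qquad
\theta_2(e,s)=\begin{cases}z(e),&M<s\le3M,\\0,&\text{otherwise.}\end{cases}
$$

**PROPOSITION 4.** *For an absolute constant $c_0>0$, the resulting collection on $\mathbb R^3$ satisfies $D(P,P')\ge c_0K^{-4}$ for every $P'\in M_k$.*

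*Two dimensions.* Here mass flows down a binary tree, splitting equally at each node, and then returns to the root. Fix $L\ge2$. The labels are the pairs $(w,s)$, where $w$ is a binary word of length $|w|\le L$ and $1\le s\le M$. Those with $|w|=L$ are *leaf labels*. The relation $R_1$ consists of the pairs
$$
\begin{aligned}
&((w,s),(w,s+1)), && s<M,\\
&((w,M),(w0,1))\ \text{ and }\ ((w,M),(w1,1)), && |w|<L,\\
&((w,M),(\emptyset,1)), && |w|=L.
\end{aligned}
$$
The relation $R_2$ is the graph of the involution that exchanges $(w0,1)$ with $(w1,1)$ for each $|w|<L$ and fixes all other labels. The measure
$$
\mu(w,s)=\frac{2^{-|w|}}{M(L+1)}
$$
is invariant under this involution. It is also stationary for the Markov chain that moves to a uniformly chosen $R_1$-successor. These two facts supply $\gamma_2$ and $\gamma_1$.

For $|w|<L$, choose closed intervals $J(w)$ with integer endpoints so that the intervals of two siblings are disjoint and lie in the interior of their parent's interval. Define $\theta_1(w),\theta_2(w)$ by $J(w)=[-\theta_2(w),\theta_1(w)]$. For $|w|=L$, let both equal one fixed integer smaller than all the other values. Set $\theta_i(w,s)=\theta_i(w)$. The *depth* of $(w,s)$ is $M|w|+s$, and we choose $\iota$ to be smaller on deeper labels.

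**PROPOSITION 5.** *For an absolute constant $c_0>0$ and a suitable $L$ of order $\log(k+1)$, the resulting collection on $\mathbb R^2$ satisfies $D(P,P')\ge c_0K^{-4}/\log(k+1)$ for every $P'\in M_k$.*

## 4. Approximation in the plane

We now show that the tree example is nearly the worst possible in the plane. The first step removes long chains from the support, and it works in any partially ordered set. It uses the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi (1990), in the form developed for partial orders by Kahn and Kim (1995) and Cardinal et al. (2013).

**PROPOSITION 6.** *Let $\mu$ be a probability measure on a finite partially ordered set and let $L$ be a positive integer. There is a random probability measure $\mu'$, supported on a union of $L$ antichains, such that $\mathbb E\mu'=\mu$ and $|\mu'(U)-\mu(U)|\le1/L$ for every upper set $U$.*

The second step is special to the plane. For a nonnegative function $W$ on a finite set $A\subset\mathbb R^2$ and a measure $\pi$ on $\{(x,y)\in A^2:x\le y\}$, let
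$$
V(W,\pi)=\max_U\sum_{x,y}\pi(x,y)\{W(x)1_U(x)-W(y)1_U(y)\},
$$
where $U$ ranges over upper sets. This measures how much reweighting by $W$ violates the ordering of the two marginals of $\pi$.

**PROPOSITION 7.** *Let $\mu$ be a finite measure with finite support $A\subset\mathbb R^2$, and suppose no chain in $A$ has more than $h$ points. For each positive integer $a$, there is a random function $W\ge0$ on $A$ such that:*

(i) *$\mathbb EW(x)=1$ for each $x$, and $\sum_xW(x)\mu(x)=\mu(A)$;*

(ii) *$W$ is nonzero at no more than $(128a^5)^{h-1}$ points;*

(iii) *$\mathbb EV(W,\pi)\le2(h-1)\mu(A)/a$ whenever both marginals of $\pi$ are at most $\mu$.*

The proof is an induction on $h$ that uses the shifting device of Baker (1994). Combining the two steps and repairing the remaining violations gives the following bound.

**PROPOSITION 8.** *Let $d=2$. There is a constant $c_1$, depending only on $K$, such that $\varepsilon_k\le c_1/L$ whenever $L$ is a positive integer and $k\ge(128L^{10})^{KL}$.*

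## 5. Discussion

For a vector response, the reach of the mixture method depends on the design. It is exact when the cover graph is a tree, and with one cycle a moderate number of atoms gives a uniformly small error. With two cycles, the number required is exponential for $d=2$, and for $d\ge3$ the error cannot be made uniformly small. Smoothing all groups with a common location kernel does not help, since this is a mixture over common translations and so preserves $M_k$.

These are worst-case statements, and the examples depend on $k$. The Prokhorov version also uses the unboundedness of $\mathbb R^d$. On a fixed cube, rounding to a grid gives Prokhorov error $O(k^{-1/d})$, although the total variation bounds remain valid there. We have not determined whether the factor $\log\log k$ in Theorem 1(iii) is needed, or the best dependence of the constants on $E$.

## APPENDIX: PROOFS

We use the following gluing fact. If the vertices of a finite tree carry probability measures on $\mathbb R^d$ and its edges carry couplings of them, then some joint distribution has all these couplings as its edge marginals. It is obtained by sampling conditionally, outward from a root.

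**PROOF OF PROPOSITION 1.** *Upper bound.* Let $P\in C$. Let $v_0$ be maximal among the elements of the cycle, and let $u<v_0$ be one of its neighbors on the cycle. Take $k$ copies of the cover graph with the edge $uv_0$ removed. For $l<k$, join $u$ in copy $l$ to $v_0$ in copy $l+1$. The result is a tree, so there are random vectors $X_v^l\sim P_v$ that are ordered along all its edges.

For every $v\ge v_0$, replace $X_v^1$ by the coordinatewise maximum of all these vectors. The previous inequalities still hold, and now $X_u^k\le X_{v_0}^1$ as well. Hence $S_v=k^{-1}\sum_l\delta_{X_v^l}$ defines an element of $C_k$, and
$$
D(P,\mathbb ES)\le|\{v:v\ge v_0\}|/k.
$$
The right side is $1/k$ if $v_0$ is maximal in $E$. The case of a minimal element follows by reversing both orders.

*Lower bound.* A vertex of degree one is maximal or minimal, so deleting it leaves an order-convex set. We may therefore assume that the cover graph is a cycle $v_0,\dots,v_{m-1}$, with indices modulo $m$ and $v_0$ maximal. Suppose $p$ of its edges ascend and $q$ descend. Then $p,q\ge2$, because a cover relation cannot be implied by a longer chain.

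Set $z_0=0$. Let $z_{j+1}-z_j$ be $(1,0)$ if $v_j<v_{j+1}$, and $(0,-1)$ otherwise. In these two cases $z_{j+1+lm}-z_j$ equals $(1+lp,-lq)$ and $(lp,-1-lq)$, respectively. Thus $z_j$ and $z_{j+1+lm}$ are ordered in the direction of the edge $v_jv_{j+1}$ exactly when $l=0$.

Fix $n$, and call $z_j$ *good* for $v_j$ if $0<j<nm$. For $v\ne v_0$, let $P_v$ be uniform on its $n$ good points. Let $P_{v_0}$ be uniform on its $n-1$ good points and one further point lying above $z_0,\dots,z_{nm}$. Then $P\in C$.

For $S\in C_k$, put $s_j=S_{v_j}(\{z_j\})$ if $0<j<nm$, and $s_j=0$ otherwise. Let $r_v$ be the mass that $S_v$ puts outside its good points, and let $r=\sum_vr_v$. A monotone coupling along $v_iv_{i+1}$ can pair two good points only if they are consecutive. Hence
$$
\sum_{j\equiv i\ (\mathrm{mod}\ m)}|s_j-s_{j+1}|\le r_{v_i}+r_{v_{i+1}}.
$$
Summing over $i$ gives $2\max_js_j\le2r$. Every atom of $S_{v_0}$, good or not, thus has mass at most $r$, and so $r\ge1/k$.

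For random $S$ we have $\mathbb Er\le D(P,\mathbb ES)+1/n$. Therefore $\varepsilon_k\ge1/k-1/n$ for every $n$. □

**PROOF OF PROPOSITION 2.** Choose $E'$ minimal among connected order-convex sets of cycle rank at least $b$. It has no vertex of degree one. If $\beta=1$, it is a cycle.

If $b=2$, let $v^*$ be maximal in $E'$. Let $E_j$ be the components of $E'\setminus\{v^*\}$, let $\beta_j$ be their cycle ranks, and let $k_j$ be the number of edges from $E_j$ to $v^*$. Each $E_j$ is order-convex, so $\beta_j\le1$. The union of $v^*$ with any subfamily of the $E_j$ is connected and order-convex, and its cycle rank is the sum of $\beta_j+k_j-1$ over that subfamily.

If some $k_j\ge3$, minimality gives $E'=E_j\cup\{v^*\}$. Otherwise each summand is $0$, $1$ or $2$, so some subfamily has sum $2$, and $E'$ has cycle rank exactly $2$. This leaves three cases, in each of which we color the edges. Recall that every cycle has at least two ascending and two descending edges.

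(a) Suppose $E'=E_j\cup\{v^*\}$ with $k_j\ge3$. Give color 2 to the edges at $v^*$ and color 1 to the others.

(b) Suppose the graph has exactly $b$ cycles, and they share no edge. Color each cycle so that it has an ascending and a descending edge of each color. Color any other edges arbitrarily.

(c) Suppose the graph consists of three internally disjoint paths from one vertex to another. Let $A_j^+$ and $A_j^-$ be the sets of ascending and descending edges on path $j$. Use both colors on each of these six sets that has at least two elements. Use color 1 on a singleton $A_j^+$ and color 2 on a singleton $A_j^-$. For $j\ne l$, the set $A_j^+\cup A_l^-$ is the set of ascending edges of an oriented cycle. It has at least two elements and hence receives both colors.

In all three cases, a cycle containing a given color contains both an ascending and a descending edge of that color.

Fix $i$. Direct every edge upward, and also allow edges of color $i$ to be traversed downward. By the preceding property, no edge of the other color lies on a directed cycle. Numbering the strongly connected components in topological order gives a function $h_i$ that is constant on edges of color $i$ and strictly increasing on the others. This proves (i).

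Let $n_i$ be the number of components of the spanning subgraph of color $i$. Form a multigraph $\Gamma$ whose vertices are these $n_1+n_2$ components. For each $v\in E'$, add an edge joining the two components that contain $v$. Then $\Gamma$ is connected, with cycle rank $|E'|-n_1-n_2+1$.

In case (a), $n_1=2$ and $n_2=|E'|-k_j$, so this rank is $k_j-1\ge2$. In cases (b) and (c), both color classes are forests, so it equals the cycle rank $b$ of $E'$. Thus $b$ edges $v^1,\dots,v^b$ can be removed from $\Gamma$ without disconnecting it, which is (ii). □

**PROOF OF PROPOSITION 3.** Let $u<v$ be an edge of color $i$, and write $j=3-i$. Couple $p\sim\gamma_u$ and $p'\sim\gamma_v$ so that $p_i=p'_i$. Then $p_j$ and $p'_j$ are within distance 2 in $G$, and $h_j(u)<h_j(v)$. It follows that $\xi_j(p_j,h_j(u))\le\xi_j(p'_j,h_j(v))$. The remaining coordinates agree, so $\varphi_u(p)\le\varphi_v(p')$. Thus $P\in C$.

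Conversely, suppose that $p\in B_u$ and $p'\in B_v$ satisfy $\varphi_u(p)\le\varphi_v(p')$. Taking integer parts gives
$$
\theta_j(p_i)\le\theta_j^{h_j(u)}(p_j)\le\theta_j^{h_j(v)}(p'_j)\le\theta_j^{K+1}(p'_i).
$$
Hence $p_i\to p'_i$ in the sense of (3.2), with $h=h_i(u)$.

For this $(i,h)$, let $g(\omega)\in[0,H]$ be the greatest length of a path ending at $\omega$. Since $\xi_i(\cdot,h)$ is injective, (3.2) has no cycles other than loops. Therefore
$$
\rho(\omega,\omega')\le g(\omega')-g(\omega)\qquad\text{whenever }\omega\to\omega'. \tag{A.1}
$$
For an arbitrary pair of labels, (A.1) holds with $2H$ added to the right side.

Write $P'=\mathbb ES$ with $S\in C_k$. Let $\psi_v:\mathbb R^d\to B_v$ equal $\varphi_v^{-1}$ on the range of $\varphi_v$ and be constant elsewhere. Let $\sigma_v$ be the image of $S_v$ under $\psi_v$, with marginals $\sigma_v^1,\sigma_v^2$. Let $r_v$ be the mass of $S_v$ outside the range of $\varphi_v$. Both $\mathbb Er_v$ and $\|\mathbb E\sigma_v-\gamma_v\|$ are at most $\|P_v-P_v'\|$.

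Applying (A.1) to a monotone coupling of $S_u$ and $S_v$ gives
$$
\sup_{f\in\mathcal F}|\sigma_u^i(f)-\sigma_v^i(f)|\le\sigma_v^i(g)-\sigma_u^i(g)+2H(r_u+r_v).
$$
Because $\gamma_u$ and $\gamma_v$ have the same $i$th marginal, the right side has expectation at most $3H\varepsilon$.

We have $\sigma_v^1=\sigma_v^2$ unless $v\in\{v^1,v^2\}$. Take $\sigma_{v^1},\sigma_{v^2}$ as the two measures in the statement. By Proposition 2(ii), $\Delta$ is at most the sum over all edges of the left side of the last display. There are fewer than $K^2$ edges. □

**PROOF OF PROPOSITION 4.** Let $\mathcal F$ consist of all functions from $\Omega$ to $[0,1]$. The length of a path is then its number of steps.

*Path lengths.* Identify a value $(x,y)$ of $\theta_1^h$ with the interval $[-y,x]$, so that the coordinatewise order becomes inclusion. Call $(e,s)$ *central* if $3M/2<s\le5M/2$. For $0\le h\le K+1$, the definitions give the following.

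- For a central label, $\theta_2^h=z(e)$, and $\theta_1^h$ is $I(e)$ or one of its endpoints.
- For any other label, $\theta_1^h$ is the nearer endpoint of $e$, and $\theta_2^h\in\{0,z(e)\}$.

Also, for distinct edges $e,e'$ of one matching,
$$
z(e)\le z(e')\quad\Longrightarrow\quad I(e')\text{ contains neither endpoint of }I(e). \tag{A.2}
$$

Consider a path with $i=1$. It begins with a possibly empty run of labels for which $\theta_1^h$ is a single point. This point is the same throughout the run, so these labels lie on at most $q$ edges of the expander. All later labels are central, with $\theta_1^h=I(e)$. Along them both $I(e)$ and $z(e)$ are nondecreasing, by (3.2). By (A.2), they lie on at most one edge of each matching.

Now consider a path with $i=2$. It begins with a possibly empty run of labels for which $\theta_2^h=0$. These labels are not central, so by (3.2) they all have the same nearer endpoint. Thereafter $z(e)$ is nondecreasing, so the matchings are visited in order. A step from $e$ to $e'$ requires an endpoint of $I(e)$ to lie in $I(e')$. By (A.2), at most one edge of each matching is visited after the initial run.

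In both cases the path uses labels from at most $2q$ edges. We may therefore take $H=8qM$.

*Expansion.* Assign each label to the nearer endpoint of its edge. This partitions $\Omega$ into cells, each connected in $G$ and of size at most $2qM$. Let $A\subset\Omega$ have at most $k$ elements. Suppose it contains $n_1$ cells entirely and meets $n_2$ further cells.

Apply the expansion property on the side containing at least half of the $n_1$ full cells. It shows that at least $\eta n_1/2$ cells are adjacent to a full cell without being full. Each of these cells, and each of the $n_2$ partial cells, contains a label outside $A$ that is adjacent to $A$. The number of edges of $G$ leaving $A$ is therefore at least
$$
\max(\eta n_1/2,\ n_2)\ge\frac{\eta(n_1+n_2)}4\ge\frac{\eta|A|}{8qM}.
$$
Let $\nu$ be the first marginal of $\sigma_1$. Integrating this bound over the sets $A=\{\nu>t\}$, $t>0$, gives
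$$
\sum_{\omega\omega'\in G}|\nu(\omega)-\nu(\omega')|\ge\frac{\eta}{8qM}. \tag{A.3}
$$

The second marginal of $\sigma_1$ is $\tau_1\nu$, so $\|\nu-\tau_1\nu\|\le\Delta$. If $\nu'$ is the first marginal of $\sigma_2$, then
$$
\|\nu-\tau_2\nu\|\le\|\nu-\tau_2\nu'\|+\|\nu'-\nu\|\le2\Delta.
$$
The left side of (A.3) is thus at most $6\Delta$. Proposition 3 now gives $24qK^2M\varepsilon\ge\eta/(48qM)$. □

**PROOF OF PROPOSITION 5.** Let $\mathcal F$ consist of the functions that vanish on leaf labels and satisfy
$$
|f(w,s)-f(w',s')|\le2+\operatorname{dist}(w,w'),
$$
where distance is measured in the binary tree. Then $\rho\le2L+2$, and $\rho=0$ between leaf labels.

*Path lengths.* For $|w|<L$, the *cluster* of $w$ consists of the labels $(w,s)$ with $s>M/2$ and the labels $(w0,s),(w1,s)$ with $s\le M/2$. A ball of radius $M/4$ about such a label contains only labels of $w$ and its children. Hence $\theta_j^h\le\theta_j(w)$ on this cluster, for $j=1,2$ and $h\le K+1$. On a label outside all clusters, $\theta_j^h$ equals either the minimal value of $\theta_j$ or its maximal value $\theta_j(\emptyset)$.

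Fix $(i,h)$. Along a path $\theta_i^h$ is nondecreasing, and while it is constant the depth is nonincreasing.

Suppose that $\omega=(w,s)$ is not a leaf label, that $\omega\to\omega'$, and that $\theta_i^h(\omega')$ is not maximal. Then $\theta_i^h$ takes neither extreme value at $\omega$ or $\omega'$, so both lie in clusters. Let $\omega'$ lie in the cluster of $w'$. By (3.2), $\theta_j(w)\le\theta_j(w')$ for both $j$. Thus $J(w)\subset J(w')$, and $w'$ is a prefix of $w$.

If $w'=w$, then $\theta_i^h(\omega)=\theta_i^h(\omega')$, so $\omega'$ is no deeper than $\omega$. This forces $\omega'=(w,s')$ with $M/2<s'\le s$. Whether or not $w'=w$, we conclude that $\omega'$ is not a leaf label and that its cluster is equal or ancestral to that of $\omega$.

Consequently, before $\theta_i^h$ becomes maximal, a path consists of a run of leaf labels followed by a run that moves up through at most $L$ clusters. The first run has length zero. Each cluster has $3M/2$ labels, and a step costs at most 4 plus the tree distance between the two clusters. The second run thus has length at most $6ML+L$.

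Once $\theta_i^h$ is maximal, only leaf labels and labels with $|w|\le1$ can occur, and they occur in that order. These two runs have lengths zero and at most $12M$. The three transitions between runs cost at most $2L+2$ each. We may therefore take $H=13ML$.

*A test function.* Let $\nu$ and $\nu^+$ be the first and second marginals of $\sigma_1$. The set $T=\{w:|w|<L,\ \nu(w,M)>0\}$ has at most $k$ elements. Writing $w\wedge t$ for the longest common prefix, define
$$
N(w)=\sum_{t\in T}2^{|w\wedge t|-|w|},\qquad f(w)=\min\{\log_2(1+N(w)),\ L-|w|\}.
$$
The values $N(w0)$ and $N(w1)$ lie between $N(w)/2$ and $N(w)$. Their average is at most $3N(w)/4$, since each term is halved for at least one child.

It follows that $f(w)-f(w0)$ and $f(w)-f(w1)$ lie in $[0,1]$. Regarded as a function of the labels, $f$ belongs to $\mathcal F$. Also $f(\emptyset)\le\lambda:=\log_2(1+k)$.

Put $\bar f(w)=\{f(w0)+f(w1)\}/2$. For $w\in T$ we have $N(w)\ge1$, so $1+3N(w)/4\le\frac78(1+N(w))$. Concavity of the logarithm gives
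$$
f(w)-\bar f(w)\ge\kappa:=\log_2(8/7),\qquad w\in T. \tag{A.4}
$$
When $f(w)=L-|w|$, this holds because the left side is at least 1.

For each child $w'$ of a word $w$, put $a(w',1)=f(w')-\bar f(w)$, and let $a=0$ on all other labels. Then $a\in\mathcal F$. The involution defining $R_2$ changes the sign of $a$, so the two marginals of $\sigma_2$ give it opposite integrals. Both integrals are within $\Delta$ of $\nu^+(a)$, whence $|\nu^+(a)|\le\Delta$.

Let $A=\{(w,M):|w|<L\}$ and $B=\{(w,M):|w|=L\}$. Integrate $f(\omega)-f(\omega')$ against $\sigma_1(\omega,\omega')$ and use (A.4) to obtain
$$
\Delta\ge\nu(f)-\nu^+(f)\ge\kappa\nu(A)-\nu^+(a)-\lambda\nu(B).
$$
Now $\mu(A)\ge1/(2M)$ and $\mu(B)\le1/(ML)$. Taking expectations and applying Proposition 3,
$$
6K^2H\varepsilon\ge\kappa\Bigl(\frac1{2M}-\varepsilon\Bigr)-\lambda\Bigl(\frac1{ML}+\varepsilon\Bigr).
$$
With $L=\lceil4\lambda/\kappa\rceil$, this gives $(78K^2ML+\kappa+\lambda)\varepsilon\ge\kappa/(4M)$. □

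**PROOF OF PROPOSITION 6.** Discard the points of mass zero. Maximize $\sum_x\mu(x)\log a(x)$ over positive functions $a$ whose sum on every chain is at most 1. The Kuhn–Tucker conditions give weights $\lambda_Z\ge0$, indexed by the chains $Z$ on which this sum equals 1, such that
$$
\mu(x)=a(x)\sum_{Z\ni x}\lambda_Z.
$$
Summing over $x$ shows that $\sum_Z\lambda_Z=1$.

Let $y(x)$ be the largest sum of $a$ over a chain with top element $x$, and put $I(x)=(y(x)-a(x),y(x)]\subset(0,1]$. If $x<x'$, then $I(x)$ lies entirely to the left of $I(x')$. Hence $\{x:s\in I(x)\}$ is an antichain for each $s\in(0,1]$.

The intervals of a chain $Z$ with sum 1 partition $(0,1]$. Thus $Z$ meets this antichain in a single point $x_Z(s)$, which is nondecreasing in $s$. The measures $\mu_s=\sum_Z\lambda_Z\delta_{x_Z(s)}$ are therefore stochastically nondecreasing, and $\int_0^1\mu_s\,ds=\mu$.

Take $\mu'=L^{-1}\sum_{l=0}^{L-1}\mu_{(l+t)/L}$, with $t$ uniform on $(0,1]$. Then $\mathbb E\mu'=\mu$. For an upper set $U$, the quantity $\mu'(U)$ is a Riemann sum of a monotone function with values in $[0,1]$. It is therefore within $1/L$ of the integral $\mu(U)$. □

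**PROOF OF PROPOSITION 7.** If $h=1$, choose $x$ with probability $\mu(x)/\mu(A)$ and let $W=\{\mu(A)/\mu(x)\}1_{\{x\}}$. Every $\pi$ is supported on the diagonal, so $V=0$. Now let $h\ge2$ and assume the result for $h-1$.

*Slabs and cells.* List $A$ lexicographically as $x_1,\dots,x_n$. Set $n_0=0$. While $n_j<n$, let $n_{j+1}$ be the largest $l$ such that $x_i\le x_l$ for some $i\le n_j+1$. Call the sets $\{x_l:n_j<l\le n_{j+1}\}$ *slabs*. If $x\le y$, then $y$ lies in the slab of $x$ or in the next one.

For a given slab, let $p=x_i\le q=x_{n_{j+1}}$ be a pair as in its definition. If $p=q$, the slab is a single point, which we regard as one *cell*. Otherwise split the slab into two cells, its points $x>p$ and the remainder.

The first coordinate of every point in the slab lies between those of $p$ and $q$. A point of the remainder therefore either equals $p$ or has a smaller second coordinate than $p$. In both cases it is less than $q$. Every chain in a cell can thus be extended by $p$ or $q$, and so has at most $h-1$ points.

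Suppose $A'\ne A''$ are cells and some point of $A'$ lies below some point of $A''$. Either $A'$ belongs to an earlier slab than $A''$, or they are the lower and upper cells of one slab. In each case, one of the two coordinate inequalities holds for all pairs in $A'\times A''$. Hence there is a coordinate $i$ such that
$$
x\le y\iff x^{(i)}\le y^{(i)}\qquad(x\in A',\ y\in A''). \tag{A.5}
$$

*The weights.* On each nonempty cell, let $\overline W$ be the average of $m=64a^4$ independent weight functions given by the induction hypothesis. Independently, group the slabs into blocks by cutting after every $a$th slab, with a uniformly random offset. Choose one block $B$ with probability $\mu(B)/\mu(A)$, and put
$$
W=\frac{\mu(A)}{\mu(B)}\,1_B\,\overline W.
$$
A block has at most $2a$ cells, so (i) and (ii) follow.

*The violation.* The function $V$ is subadditive and positively homogeneous in each argument. Split $\pi$ according to the cells containing its two points. An ordered pair lies in different blocks with probability at most $1/a$, and $W$ has mean 1 given the grouping. Such pairs therefore contribute at most $\mu(A)/a$ to $\mathbb EV$.

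Fix the grouping, and let $\pi'$ be the restriction of $\pi$ to $A'\times A''$ for two cells of one block. Then $\mathbb EV(W,\pi')=\mathbb EV(\overline W,\pi')$. By induction, the terms with $A'=A''$ contribute at most $2(h-2)\mu(A)/a$ in total.

Suppose $A'\ne A''$ and $\pi'\ne0$. If an upper set $U$ misses $A'$, the sum defining $V$ is nonpositive. Otherwise let $t$ be the least $i$th coordinate in $U\cap A'$. By (A.5), the sum is at most $G'(t)-G''(t)$, where
$$
G'(t)=\sum_{x,y}\pi'(x,y)\overline W(x)1\{x^{(i)}\ge t\},\qquad
G''(t)=\sum_{x,y}\pi'(x,y)\overline W(y)1\{y^{(i)}\ge t\}.
$$
For each fixed $t$ we have $\mathbb EG'(t)\le\mathbb EG''(t)$.

The function $G'/\mu(A')$ is an average of $m$ independent, identically distributed tail functions of subprobability measures. Place the missing mass of each measure at $-\infty$ and sample one point from it. Then $G'/\mu(A')$ is the conditional expectation of the resulting empirical tail function. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] bounds the probability of a uniform deviation greater than $s$ by $2e^{-2ms^2}$. Integration and Jensen's inequality give
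$$
\mathbb E\sup_t|G'(t)-\mathbb EG'(t)|\le2\mu(A')/\sqrt m,
$$
and likewise for $G''$ with $\mu(A'')$.

Each cell occurs in at most $4a$ such ordered pairs, so these terms contribute at most $8a\mu(A)/\sqrt m=\mu(A)/a$. Adding the three contributions proves (iii). □

**PROOF OF PROPOSITION 8.** First let $P\in C$ be finitely supported. Apply Proposition 6 to each $P_v$ to obtain $P'_v$. The measure $\mu=\sum_vP'_v$ has mass $K$, and chains in its support have at most $KL$ points. Conditionally on $P'$, apply Proposition 7 with $h=KL$ and $a=L^2$. Put $\widetilde S_v=WP'_v$, so that $\mathbb E\widetilde S_v=P_v$.

For an edge $u<v$ we have $P'_u(U)\le P'_v(U)+2/L$ on all upper sets. By the max-flow min-cut theorem, there is a measure $\pi$ on pairs $x\le y$ with mass at least $1-2/L$ and marginals at most $P'_u$ and $P'_v$. After reweighting, the unmatched part of $P'_u$ has expected mass at most $2/L$. Hence
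$$
\mathbb E\max_U\{\widetilde S_u(U)-\widetilde S_v(U)\}\le(2K^2+2)/L.
$$
Write $m_v$ for the total mass of $\widetilde S_v$. Since $m_u-m_v$ has mean zero, $\mathbb E|m_u-m_v|$ is at most twice this bound. Let
$$
Y=\sum_{\text{edges }u<v}\Bigl[\max_U\{\widetilde S_u(U)-\widetilde S_v(U)\}+|m_u-m_v|\Bigr].
$$
Then $\mathbb EY\le3K^2(2K^2+2)/L$. By connectedness, any two of the $m_v$ differ by at most $Y$.

Choose a box $[z_-,z_+]$ containing the supports, an element $v_0\in E$, and a strictly increasing map $\ell:E\to\{1,\dots,K\}$. Put $N=m_{v_0}+(K+1)Y$ and
$$
\widehat S_v=\widetilde S_v+\ell(v)Y\delta_{z_+}+\{N-m_v-\ell(v)Y\}\delta_{z_-}.
$$
These are nonnegative measures of common mass $N$. They are ordered, because each edge gains a margin of at least $Y$ on every upper set that contains $z_+$ but not $z_-$. Each has at most $(128L^{10})^{KL-1}+2\le k$ atoms. Thus $\widehat S/N\in C_k$ when $N>0$.

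Reweighting the underlying probability by $N/\mathbb EN$ shows that $\mathbb E\widehat S/\mathbb EN\in M_k$. Its $v$th component is at least $P_v/\mathbb EN$. Its distance from $P$ is therefore at most
$$
K(\mathbb EN-1)=K(K+1)\mathbb EY\le c_1/L.
$$

For general $P\in C$, apply the nondecreasing map $x\mapsto\max\{-n,\min(n,\lfloor nx\rfloor/n)\}$ to each coordinate. This gives finitely supported $P^{(n)}\in C$ converging weakly to $P$. Choose random $S^{(n)}\in C_k$ with $D(P^{(n)},\mathbb ES^{(n)})\le c_1/L$.

On the compact space $[-\infty,\infty]^2$, the ordered collections supported on at most $k$ points per component form a weakly compact set. A subsequence of $S^{(n)}$ therefore converges in law to some $S$ in this set. Lower semicontinuity of total variation gives $D(P,\mathbb ES)\le c_1/L$.

Finally, truncate all coordinates to $[-R,R]$, where $R$ is the largest absolute value of a finite coordinate of an atom of $S$, or zero if there is none. The result lies in $C_k$. No mass in $\mathbb R^2$ moves, so the distance of the barycenter from $P$ does not increase. □

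**PROOF OF THEOREM 1.** For $d=1$, part (i) is Proposition 8 of Hoff (2003). For $\beta=0$, it follows from Strassen's theorem and gluing, as in Fill and Machida (2001) for finite sample spaces. Part (ii) is contained in Proposition 1. The lower bounds in (iii) and (iv) follow from Propositions 5 and 4 and the reductions of Section 2.1.

For large $k$, the largest $L$ allowed in our Proposition 8 has order $\log k/\log\log k$. This proves the upper bound in (iii), after enlarging $c'$ to cover the remaining $k\ge3$. □

**PROOF OF COROLLARY 1.** All our lower bound examples are finitely supported. The upper bounds persist because the Prokhorov distance is at most total variation.

Applying an increasing bijection of $\mathbb R$ to each coordinate preserves $C$, $M_k$ and $D$. We may thus assume that a given example $P$ is supported on $(3\mathbb Z)^d$. For $P'\in M_k$, round each coordinate to the nearest multiple of 3, breaking ties upward. This gives some $P''\in M_k$.

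If $P_v$ and $P'_v$ are at Prokhorov distance $\delta_v$, then $P''_v(A)\ge P_v(A)-\delta_v$ for every subset $A$ of the support of $P_v$. Hence $D(P,P'')\le\sum_v\delta_v$, and the lower bounds carry over. □

**PROOF OF THEOREM 2.** By Section 2.1, we may take $d=2$ and work on the set $E'$ of Proposition 2. Given Borel relations $R_1,\dots,R_b\subset[0,1]^2$, set $B_{v^j}=R_j$ and let $B_v$ be the diagonal for every other $v$. Consider the collections $P\in C$ such that:

- each $P_v$ is concentrated on $B_v+(h_1(v),h_2(v))$;
- on each edge $uv$ of color $i$, the $i$th marginals of $P_u$ and $P_v$ agree.

They form a face, since each condition requires equality in linear inequalities valid on $C$.

Translate each $P_v$ back to $B_v$. By Proposition 2(ii), all marginals of the translated measures are equal. Conversely, measures on the $B_v$ with all marginals equal give an ordered collection. Indeed, on an edge of color $i$ we may couple the $i$th coordinates identically, and the other coordinate is shifted upward by at least 1. The face is therefore affinely isomorphic to
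$$
\mathcal G=\{(\gamma_1,\dots,\gamma_b):\ \gamma_j\text{ is a probability measure on }R_j,\text{ and all marginals agree}\}.
$$

For (i), let $R_1$ be the graph of the given map, and let $R_2$ be the diagonal if $b=2$. Then $\mathcal G$ is identified with the set of invariant measures. An irrational rotation has Lebesgue measure as its only invariant measure, and this gives the required extreme point.

For (ii), we may assume that the given set is a closed convex subset $\mathcal K$ of $[0,1]^{\mathbb N}$. Let $\mathcal A$ be the rational vector space of functions on $\mathcal K$ spanned by 1 and the coordinates, and let $\mathcal U=\{f\in\mathcal A:0\le f\le1\}$. Write $\mathcal U$ as an increasing union of sets $\mathcal U_n$, $n\ge1$, each containing 0 and 1, closed under $f\mapsto1-f$, and of size at most $2n+2$.

Introduce nonnegative variables $y(n,f)$, $f\in\mathcal U_n$, and the equations
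$$
\begin{aligned}
y(n,1)&=y(n,f_1)+y(n,f_2)+y(n,f_3), && f_1,f_2,f_3\in\mathcal U_n,\ f_1+f_2+f_3=1,\\
y(n,1)&=y(n,1-f)+y(n+1,f)+y(n+1,f), && f\in\mathcal U_n.
\end{aligned} \tag{A.6}
$$
The first line gives $y(n,0)=0$ and $y(n,f)+y(n,1-f)=y(n,1)$. The second then gives $y(n,f)=2^{-n}s(f)$ for a function $s\ge0$ on $\mathcal U$. By the first line again, $s(f+g)=s(f)+s(g)$ whenever $f,g,f+g\in\mathcal U$. Scaling and taking differences extends $s$ to a positive rational-linear functional on $\mathcal A$.

Suppose $s(1)>0$, and let $x$ be the sequence of values of $s/s(1)$ on the coordinate functions. It satisfies every rational affine inequality in finitely many coordinates that is valid on $\mathcal K$. By separation and rational approximation, $x\in\mathcal K$. The nonzero solutions of (A.6) are therefore exactly
$$
y(n,f)=t\,2^{-n}f(x),\qquad t>0,\ x\in\mathcal K.
$$

Let $\Omega$ be the set of occurrences of variables in (A.6), four for each equation, and identify it with a countable subset of $[0,1]$. Let $R_1$ contain, in both orders, each pair consisting of the left occurrence and a right occurrence of one equation. A probability measure $\mu$ on $\Omega$ has a coupling with itself on $R_1$ exactly when, in every equation, the mass of the left occurrence equals the total mass of the right occurrences. That coupling is then unique.

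Each variable occurs finitely often. Let $R_2$ be the graph of a permutation that cycles through the occurrences of each variable. A self-coupling on $R_2$ exists, and is unique, exactly when $\mu$ is constant on each such cycle.

Thus $\mathcal G$ corresponds to the solutions of (A.6) whose sum over all occurrences is 1. There are $O(n^3)$ equations at level $n$, and each contributes $2^{1-n}t$ to this sum. The normalization therefore fixes a positive value of $t$ that does not depend on $x$. We obtain an affine bijection from $\mathcal K$ onto the face. It is continuous by dominated convergence, and it is a homeomorphism because $\mathcal K$ is compact. □
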